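\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\w}{{\bf w}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\bD}{{\bf D}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title{The complexity of trust region and Celis-Dennis-Tapia games\\ with a fixed number of rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

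\begin{abstract}
A quadratic function can be minimized in polynomial time over a ball (the trust region problem) and over the intersection of two ellipsoids (the Celis-Dennis-Tapia, or CDT, problem). In this paper a maximizer and a minimizer alternate for a fixed number $r$ of rounds, the maximizer first. The payoff is quadratic, the data are rational, and the dimensions are part of the input. If each move ranges over a unit ball, we show that deciding whether the value is positive takes polynomial time for $r\le 2$, and is complete for level $r-2$ of the hierarchy of the theory of the reals for $r\geq 3$. If each ball is intersected with a fixed positive number of quadratic constraints, the problem is complete for level $r-1$ for $r\geq 2$, and a single additional ellipsoid in the last round suffices for hardness. Thus, the second ellipsoid of the CDT problem is worth exactly one round. Distinguishing a value of at least one from a nonpositive value is complete for the same levels of the classical polynomial hierarchy. We also obtain compact sets, defined by three quadratic inequalities, whose projections have exponentially large Betti numbers.
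\end{abstract}

\section{Introduction}
Given symmetric matrices $\bQ,{\bf A}$ of order $n$, with ${\bf A}$ positive definite, the CDT problem asks for
\begin{equation}\label{eq:cdt}
\begin{array}{ll}
p^\star=\min & \x^\top\bQ\x+{\bf q}^\top\x\\[4pt]
& g(\x)=\x^\top\x-1\le 0\\[4pt]
& h(\x)=\x^\top{\bf A}\x+{\bf a}^\top\x-a_0\le 0 .
\end{array}
\end{equation}
We write $H$ for the ellipsoid $\{h\le 0\}$. If $H$ is dropped, we are left with a trust region problem. Problem \eqref{eq:cdt} goes back to \cite{Celis85}. Its dual Lagrangian bound may be inexact \cite{Ai09}, and stronger relaxations are studied in \cite{Anstreicher17,Burer13,Burer26,Yang16}. Nevertheless, the problem can be solved in polynomial time \cite{Bienstock16,Consolini17,Sakaue16}. More generally, feasibility can be decided in polynomial time for any fixed number of quadratic constraints \cite{Barvinok93,GP05}.

Consolini and Locatelli \cite{CL21} strengthen the Lagrangian relaxation of \eqref{eq:cdt} with linear cuts given by supporting hyperplanes of $H$. Their approach leads to problems where minimization and maximization alternate. An opponent who selects a cut after seeing $\x$ can enforce $\x\in H$, so that \eqref{eq:cdt} becomes a min-max problem over the ball. Selecting the cuts before $\x$ gives a lower bound, and the adjustment of the cuts in \cite{CL21} is a local search for a max-min problem. The search for instances on which the adjusted bound is poor, proposed at the end of \cite{CL21}, adds one more stage. Each stage has many variables but few quadratic constraints. This suggests two questions. How much of the tractability of problems with few quadratic constraints survives alternation? And how does a second ellipsoid compare with one more alternation?

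We answer both questions for the following class of problems. An \emph{$(r,m)$-game} consists of a polynomial $f(\x_1,\dots,\x_r)$ of degree at most two and of nonempty sets $X_j\subset\R^{n_j}$, $j=1,\dots,r$. Each $X_j$ is defined by $\|\x_j\|^2\le1$ and by at most $m-1$ further quadratic inequalities in $\x_j$. All the coefficients are rational. The value of the game is
\begin{equation}\label{eq:game}
v=\max_{\x_1\in X_1}\ \min_{\x_2\in X_2}\ \max_{\x_3\in X_3}\cdots\ f(\x_1,\dots,\x_r).
\end{equation}
The numbers $r$ and $m$ are fixed, while the dimensions $n_j$ are part of the input.

We denote by $\Sigma_k\R$ the class of decision problems that reduce in polynomial time to deciding first-order sentences over the reals with $k$ alternating blocks of quantifiers, the first one existential \cite{BC09,SS24}. Thus, $\Sigma_1\R$ is the class $\exists\R$. As usual, $\Sigma_k^p$ is level $k$ of the polynomial hierarchy, and $\Sigma_1^p={\rm NP}$. Our main result is the following.

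\begin{theorem}\label{thm:main}
Fix $r,m\geq1$, and set $k=\max\{r-2,0\}$ if $m=1$, and $k=r-1$ if $m\geq2$. For $(r,m)$-games the following statements hold.
\begin{itemize}
\item[i)] If $k=0$, whether $v>0$ can be decided in polynomial time.
\item[ii)] If $k\geq1$, deciding whether $v>0$ is $\Sigma_k\R$-complete.
\item[iii)] If $k\geq1$, the promise problem of distinguishing $v\geq1$ from $v\le0$ is $\Sigma_k^p$-complete. It remains hard when all numerators and denominators in the data are polynomially bounded.
\end{itemize}
For $m\geq2$, both hardness results already hold when $X_1,\dots,X_{r-1}$ are unit balls and $X_r$ is the feasible region of a strictly feasible CDT problem with ${\bf A}$ diagonal.
\end{theorem}

The first cases of parts i) and ii) are as follows.
\begin{center}
\begin{tabular}{|l||c|c|c|c|c|}\hline
 & $r=1$ & $r=2$ & $r=3$ & $r=4$ & $r=5$\\ \hline
$m=1$ & P & P & $\exists\R$ & $\Sigma_2\R$ & $\Sigma_3\R$\\ \hline
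$m\geq2$ & P & $\exists\R$ & $\Sigma_2\R$ & $\Sigma_3\R$ & $\Sigma_4\R$\\ \hline
\end{tabular}
\end{center}
A second ellipsoid has the same effect as one more round, and any fixed number of further constraints has no additional effect. In particular, a quadratic max-min-max problem over three balls is as hard as an arbitrary system of real polynomial equations. The theorem concerns the worst case over all games. It does not assert hardness of the special games that arise from the cuts of \cite{CL21}.

The upper bounds follow rather directly from the algorithm of Grigoriev and Pasechnik \cite{GP05}, and the main work lies in the lower bounds. The closest earlier results are the following. Jeroslow \cite{Jeroslow85} proved that multilevel linear programs are hard for the levels of the polynomial hierarchy, and \cite{Tsaknakis21} shows NP-hardness of min-max problems with coupled linear constraints. In both cases the number of constraints grows with the instance. The complexity of local solutions of quadratic min-max problems is studied in \cite{Bernasconi26}. Schaefer and \v{S}tefankovi\v{c} \cite{SS24} proved $\Sigma_k\R$-completeness for polynomial payoffs over cubes, which is the starting point of our reduction. Basu and Zell \cite{BZ08} considered projections of sets defined by few quadratic inequalities and bounded any fixed number of their lowest Betti numbers by a polynomial. Shrinking the variables so that higher order errors become harmless is an idea that we borrow from the literature on $\exists\R$ (see \cite{MS21}). Here the scale is chosen by one of the players.

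The upper bounds are proved in Section \ref{sec:upper}. In Section \ref{sec:cdt} we build a CDT problem whose optimal value, to first order in the linear term, is minus the largest of many norms, and we do the same with two rounds over balls. In Section \ref{sec:encode} we use these problems to check the evaluation of a polynomial, and in Section \ref{sec:lower} we complete the proof of Theorem \ref{thm:main}. Section \ref{sec:proj} contains consequences for quantified sentences and for projections.

\section{Upper bounds obtained by eliminating the last rounds}\label{sec:upper}
We use the following result \cite[Theorem 1.2 and Corollary 1.6]{GP05}.

\begin{theorem}[Grigoriev and Pasechnik]\label{thm:gp}
Let $q_1,\dots,q_\ell$ be real polynomials of degree at most two in $n$ variables, and let $p$ be a polynomial of degree at most $d$ in $\ell$ variables. Whether $p(q_1(\x),\dots,q_\ell(\x))=0$ has a real solution can be decided with $(dn)^{O(\ell)}$ arithmetic operations and comparisons in the ring generated by the coefficients. For rational data and fixed $\ell$, the running time is polynomial in $d$, $n$ and the bit size of the data.
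\end{theorem}

The same holds for a system of a fixed number of polynomial equations and inequalities in $q_1,\dots,q_\ell$. Indeed, with a new variable $\theta$ we can write $p\geq0$ as $p=\theta^2$ and $p>0$ as $p\,\theta^2=1$, and then sum the squares of all the equations.

Let $k$ be as in Theorem \ref{thm:main}, and let $v_k(\x_1,\dots,\x_k)$ be the value of the last $r-k$ rounds when the first $k$ moves are given.

\begin{proposition}\label{prop:tail}
Fix $r$ and $m$. Given an $(r,m)$-game, a rational number $t$ and real vectors $\x_1,\dots,\x_k$, whether $v_k(\x_1,\dots,\x_k)>t$ can be decided with polynomially many arithmetic operations and comparisons. For rational vectors it can be decided in polynomial time.
\end{proposition}
\begin{proof}
We may assume $t=0$. If one round remains, we apply Theorem \ref{thm:gp} to the constraints of $X_r$ together with $f>0$ or $f\le0$, according to the player who moves.

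Otherwise two rounds remain and $m=1$. After a possible change of sign, we have to decide whether
\[
\max_{\|\y\|\le1}\ \min_{\|\x\|\le1}\ \x^\top\bQ\x+2\bb(\y)^\top\x+c(\y)
\]
is positive, or whether it is nonnegative. Here $\bb$ is affine and $c$ is quadratic, while $\bQ$ is rational and does not depend on the earlier moves. Let $\mu_0$ be the largest root of $\chi(\theta)=\theta\det(\bQ+\theta{\bf I})$. By the optimality conditions of the trust region problem \cite{More83}, $\x$ solves the inner problem if and only if, for some $\mu$,
\begin{equation}\label{eq:kkt}
\|\x\|^2\le1,\qquad \mu\geq\mu_0,\qquad \mu(1-\|\x\|^2)=0,\qquad \|\bQ\x+\bb(\y)+\mu\x\|^2=0 .
\end{equation}
Thus, we ask whether some $(\y,\x,\mu)$ with $\|\y\|^2\le1$ satisfies \eqref{eq:kkt} and has a positive, respectively nonnegative, payoff.

The last equation in \eqref{eq:kkt} is polynomial in $\mu$ and in the three quadratic functions $\|\bQ\x+\bb(\y)\|^2$, $\x^\top(\bQ\x+\bb(\y))$ and $\|\x\|^2$ of $(\x,\y)$. By root isolation, we can compute in polynomial time a rational number $a\le\mu_0$ that exceeds every other root of $\chi$. Then $\mu\geq\mu_0$ holds if and only if $\chi(\theta)=0$ and $a\le\theta\le\mu$ for some $\theta$. Hence, Theorem \ref{thm:gp} applies.
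\end{proof}

\begin{proposition}\label{prop:upper}
Part i) of Theorem \ref{thm:main} holds, and the problems in parts ii) and iii) belong to $\Sigma_k\R$ and $\Sigma_k^p$, respectively.
\end{proposition}
\begin{proof}
Part i) is the case $k=0$ of Proposition \ref{prop:tail}. Let $k\geq1$. All extrema in \eqref{eq:game} are attained, so that $v>0$ is equivalent to
\[
(\exists\x_1\in X_1)(\forall\x_2\in X_2)\cdots\quad v_k(\x_1,\dots,\x_k)>0 .
\]
The algorithm of Proposition \ref{prop:tail} uses no real constants other than its input. By the real version of the Cook-Levin construction \cite{BCSS98,BC09}, we can write in polynomial time an existential formula stating that it accepts, and another one stating that it rejects. Hence, $v_k>0$ has both an existential and a universal description. We merge the appropriate one with block $k$ and obtain a sentence with $k$ blocks.

For part iii), let $L\geq1$ be an integer of polynomial bit size such that $f$ is $L$-Lipschitz in each $\x_j$ on the product of the balls of radius two. Set $\delta=1/(3kL)$. For $j\le k$, replace $X_j$ with the set of points of $(\delta/n_j)\mathbb{Z}^{n_j}$ at distance at most $\delta$ from $X_j$. These points have polynomial bit size, and they can be recognized in polynomial time by Theorem \ref{thm:gp}. The new set is at Hausdorff distance at most $\delta$ from $X_j$, so that the value changes by at most $kL\delta=1/3$. By Proposition \ref{prop:tail}, deciding whether the new value exceeds $1/2$ is a problem in $\Sigma_k^p$.
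\end{proof}

\section{A CDT problem with many optimal solutions}\label{sec:cdt}
In this section the vectors $\w,\bu,\bb$ are divided into $N$ blocks of arbitrary positive dimensions, and we set
\[
\rho(\bb)=\max_{i=1,\dots,N}\|\bb_i\| .
\]
For $i=1,\dots,N$, let
\[
t_i=\frac{i}{2N},\qquad \sigma_i=\frac{2t_i}{1+t_i^2},\qquad c_i=\frac{1+t_i^2}{1-t_i^2}.
\]
Then $0<\sigma_i\le4/5$, $1<c_i\le5/3$ and $c_i^2(1-\sigma_i^2)=1$. The derivative of $2t/(1+t^2)$ is at least $24/25$ on $[0,1/2]$, so that
\begin{equation}\label{eq:spacing}
|\sigma_i-\sigma_j|\geq\frac1{3N}\qquad(i\neq j).
\end{equation}
We take $\x=(s,\bu)$ as variables, with $s\in\R$, and use the abbreviation $\w_i=c_i\bu_i$. Let
\begin{equation}\label{eq:gadget}
\begin{array}{l}
g(\x)=\|\x\|^2-1=s^2+\sum_i(1-\sigma_i^2)\|\w_i\|^2-1,\\[4pt]
h(\x)=g(\x)+\sum_i\sigma_i\|\w_i\|^2-s,\\[4pt]
\pi(\x)=\|\w\|^2-1-2g(\x)-h(\x).
\end{array}
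\end{equation}
The Hessian of $h$ is diagonal and positive definite, and $g({\bf 0})=h({\bf 0})=-1$. Therefore,
\begin{equation}\label{eq:tau1}
\tau_1(\bb)=\min\{\pi(\x)-\bb^\top\w\ :\ g(\x)\le0,\ h(\x)\le0\}
\end{equation}
is the value of a strictly feasible CDT problem, up to a constant in the objective. We also consider a game with two rounds over balls,
\begin{equation}\label{eq:tau2}
\tau_2(\bb)=\min_{\|\w\|\le1}\ \max_{\|{\bf e}\|\le1}\ {\bf e}^\top\bD\w-\w^\top\bD\w-\bb^\top\w ,
\end{equation}
where $\bD$ is the diagonal matrix that multiplies block $i$ by $\sigma_i$. The move ${\bf e}$ plays the role of a cut: it selects a supporting hyperplane of the convex function $\|\bD\w\|$.

\begin{proposition}\label{prop:tau}
Both $\tau=\tau_1$ and $\tau=\tau_2$ satisfy
\begin{align}
\tau(\bb)&\le-\rho(\bb) &&\mbox{for all }\bb,\label{eq:tauup}\\
\tau(\bb)&\geq-\rho(\bb)-36N^2\|\bb\|^2 &&\mbox{if }\rho(\bb)\le1.\label{eq:taulow}
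\end{align}
\end{proposition}
\begin{proof}
In the case of $\tau_2$, set $s=\|\bD\w\|$ and $\pi=s-\w^\top\bD\w$. In both cases we then minimize $\pi-\bb^\top\w$. We claim that every feasible point satisfies
\begin{equation}\label{eq:growth}
\sum_i(\sigma_i-s)^2\|\w_i\|^2\le2\pi,\qquad \|\w\|^2\le1+\pi .
\end{equation}
For $\tau_1$, the definitions give $\sum_i\sigma_i^2\|\w_i\|^2=\|\w\|^2+s^2-1-g$ and $\sum_i\sigma_i\|\w_i\|^2=s+h-g$. By substitution,
\begin{equation}\label{eq:identity}
(1+s^2)\,\pi=\sum_i(\sigma_i-s)^2\|\w_i\|^2-(1+2s+2s^2)\,g-(1-s)^2h .
\end{equation}
Since $g,h\le0$ and $|s|\le1$, the first inequality in \eqref{eq:growth} follows. The second one follows from the definition of $\pi$. For $\tau_2$ we have $s\le1$, and $\pi\geq0$ by the Cauchy-Schwarz inequality. Thus, the second inequality is clear, and the sum in \eqref{eq:growth} equals
\[
s^2-2s\,\w^\top\bD\w+s^2\|\w\|^2\le2s\pi\le2\pi .
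\]
This proves the claim.

In both cases, a unit vector $\w$ supported in block $i$, with $s=\sigma_i$, is feasible and has $\pi=0$. Minimizing over these points gives \eqref{eq:tauup}.

Now, take any feasible point. Let $\sigma_i$ be closest to $s$, and let $\w'$ be obtained from $\w$ by deleting block $i$. By \eqref{eq:spacing}, $|\sigma_j-s|\geq1/(6N)$ for $j\neq i$. Hence, \eqref{eq:growth} gives $\pi\geq\|\w'\|^2/(72N^2)$ and $\|\w_i\|\le1+\pi/2$. If $\rho(\bb)\le1$, then
\[
\pi-\bb^\top\w\ \geq\ -\rho(\bb)+\frac\pi2-\|\bb\|\,\|\w'\|\ \geq\ -\rho(\bb)+\frac{\|\w'\|^2}{144N^2}-\|\bb\|\,\|\w'\| .
\]
Minimizing the right-hand side with respect to $\|\w'\|$ gives \eqref{eq:taulow}.
\end{proof}

The next example is not needed for Theorem \ref{thm:main}. It relates \eqref{eq:gadget} to the bounds of \cite{CL21}.

\begin{example}
For $N=1$ and $\bu\in\R^2$ we have
\[
\pi=-3s^2-\tfrac{22}{9}\|\bu\|^2+s+2,\qquad h=s^2+\tfrac{29}{9}\|\bu\|^2-s-1 .
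\]
The optimal value for $\bb={\bf 0}$ is $0$. It is attained on the circle $s=4/5$, $\|\bu\|=3/5$, and at $(1,{\bf 0})$. The function $\pi+h$ has two minimizers $(\pm1,{\bf 0})$ over the ball, one inside $H$ and one outside, so that the dual Lagrangian bound is $-1$.

No finite number of cuts from supporting hyperplanes of $H$ closes this gap. Indeed, suppose that $\pi+\lambda h\geq0$ on the ball intersected with the cuts, for some $\lambda\geq0$. Evaluating at $(1,{\bf 0})$ gives $\lambda=0$. Each cut is active at only one point of $H$, so that some point of the circle is a local minimizer of $\pi$ over the ball. But $\nabla\pi=(-\frac{19}5,-\frac{44}9\bu)$ is not a multiple of $\nabla g=(\frac85,2\bu)$ at such a point.
\end{example}

\section{Checking a polynomial through equal norms}\label{sec:encode}
By Proposition \ref{prop:tau}, the minimizer can charge the maximizer the largest of $N$ norms. Through a bilinear term, the maximizer can earn their quadratic mean. The two amounts agree only when all the norms are equal. We now use this fact to enforce many quadratic equations at once.

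\subsection{Bounded programs}
\begin{definition}
A \emph{bounded program} has inputs $\zeta_1,\dots,\zeta_I$ and steps
\[
\zeta_j=\alpha_j(\zeta_1,\dots,\zeta_{j-1})\,\beta_j(\zeta_1,\dots,\zeta_{j-1}),\qquad j=I+1,\dots,S .
\]
Each of $\alpha_j$ and $\beta_j$ is a rational affine function whose coefficients, including the constant term, have absolute values with sum at most $7$. All the values $\zeta_j$ must lie in $[-1,1]$ whenever the inputs do. The output is $\zeta_S$. Inputs have depth zero, and the depth of a step is one plus the largest depth of the values it uses (one, if it uses none). The depth of the program is that of its output.
\end{definition}

\begin{lemma}\label{lem:program}
Given an integer polynomial as a formula or an arithmetic circuit, a bounded program that computes a positive multiple of it can be built in polynomial time.
\end{lemma}
\begin{proof}
We may assume that the only constant is $1$. For each intermediate value $a$, we compute a constant $e_a\in(0,1]$ and the product $\hat a=e_aa\in[-1,1]$. For the inputs and for the constant $1$ we take $e_a=1$. For $ab$ we compute $e_ae_b$ and $\hat a\hat b$. For $a\pm b$ we compute $e_ae_b/2$ and $(e_b\hat a\pm e_a\hat b)/2$.
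\end{proof}

Let $P(\bxi_1,\dots,\bxi_k)$, with $\bxi_j\in[-1,1]^\nu$, be computed by a bounded program. In order to pass from balls to cubes, let $l$ be the least integer with $3^l\geq4\nu$, and let $\varphi$ be the $l$-fold iterate of $t\mapsto t(3-4t^2)$. Since $\varphi(\sin\theta)=\sin(3^l\theta)$, function $\varphi$ maps $[-1,1]$ into itself and $[-\frac1{2\nu},\frac1{2\nu}]$ onto $[-1,1]$. For $\x\in\R^{\nu+2}$, let $\varphi(\x)\in\R^\nu$ be obtained by applying $\varphi$ to the first $\nu$ coordinates. We then have the following property.
\begin{itemize}
\item[($\ast$)] The map $\varphi$ sends the unit ball into $[-1,1]^\nu$. Each point of this cube is the image of a unit vector, whose last coordinate can be prescribed in $[0,1/2]$.
\end{itemize}
Indeed, the first $\nu$ coordinates can be taken with norm at most $1/2$, and coordinate $\nu+1$ is free.

The function
\[
F(\x_1,\dots,\x_k)=P(\varphi(\x_1),\dots,\varphi(\x_k))
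\]
is computed by a bounded program whose inputs are all the coordinates of $\x_1,\dots,\x_k$. Its depth $D$ exceeds that of $P$ by at most $2l$. Let $\zeta_S$ be its output. We append the steps $\zeta_{S+1}=\zeta_S^2$ and $\zeta_J=\zeta_S\zeta_{S+1}$, where $J=S+2$, so that $\zeta_J=F^3$.

\subsection{The payoff}
We introduce a vector $\y$ with coordinates $y_0,y_1,\dots,y_J,y_*$ and with the slack coordinates $p_j,p_j'$ that appear below. The coordinates $y_1,\dots,y_J$ stand for the values of the program, and $\y^{(j)}\in\R^{\nu+2}$ collects those that stand for the input $\x_j$. We denote by $\bar\alpha_j,\bar\beta_j$ the linear functions of $\y$ obtained from $\alpha_j,\beta_j$ by multiplying their constant terms by $y_0$. Let $\bM\y$ be the vector with the following blocks:
\begin{itemize}
\item the scalar $y_0$, and the vectors $\y^{(1)},\dots,\y^{(k)}$;
\item the vectors $(y_j,p_j)$, for $j\in\{1,\dots,J,*\}$;
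\item for each step $j$, the two vectors
\begin{equation}\label{eq:blocks}
\tfrac1{15}(\bar\alpha_j+\bar\beta_j,\ y_j-y_0,\ p_j'),\qquad \tfrac1{15}(\bar\alpha_j-\bar\beta_j,\ y_j+y_0,\ p_j').
\end{equation}
\end{itemize}
We repeat block $y_0$ until the number $N$ of blocks is a perfect square. Note that the squared norms of the two vectors in \eqref{eq:blocks} differ by $\frac4{225}(\bar\alpha_j\bar\beta_j-y_0y_j)$. We use the constants
\[
R=212N,\quad \Lambda=99^DR,\quad K=2\Lambda^2+2R,\quad C_0=36(k+1)^2N^3+225N,\quad C=4K^2C_0 .
\]

In the rest of this section, round $k$ belongs to the maximizer and the earlier rounds alternate. Let $\mathcal{M}$ be the set of the minimizer's rounds $j<k$. Let $\tau$ be either $\tau_1$ or $\tau_2$, with the block dimensions of $\bM\y$. For a list $\x=(\x_1,\dots,\x_{k-1})$ of vectors in the unit ball and for $\eta\in[-1,1]$, we set
\begin{equation}\label{eq:payoff}
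\begin{array}{ll}
\Phi(\x,\eta,\y,\z)=&\displaystyle\sum_{j\in\mathcal{M}}(1-\|\x_j\|^2)+y_0+\sum_{j<k}\x_j^\top\y^{(j)}+\frac{\z^\top\bM\y}{\sqrt N}\\[14pt]
&\displaystyle+\ \frac{y_J+\eta y_*}{K}+\tau\big((k+1)\bM\y\big).
\end{array}
\end{equation}
We compare the two functions
\[
\omega(\x,\eta)=\max_{\|\y\|^2+\|\z\|^2\le1}\Phi(\x,\eta,\y,\z),\qquad
\psi(\x)=\max_{\|\x_k\|\le1}F(\x_1,\dots,\x_k).
\]
Note that $|\psi|\le1$. The first result says that the maximizer cannot profit from a wrong evaluation of $F$.

\begin{proposition}\label{prop:sound}
Assume that $\|\x_j\|=1$ for $j\in\mathcal{M}$, that $\psi(\x)\le0$, and that $|\eta|\le|\psi(\x)|^3/8$. Then $\omega(\x,\eta)\le0$.
\end{proposition}
\begin{proof}
Let $\|\z\|\le1$, $\rho=\rho(\bM\y)$ and
\[
\Delta=(\rho-y_0)+\sum_{j<k}\big(\rho-\x_j^\top\y^{(j)}\big)+\Big(\rho-\frac{\z^\top\bM\y}{\sqrt N}\Big).
\]
Each of these $k+1$ terms is nonnegative. By \eqref{eq:tauup}, $\Phi\le(y_J+\eta y_*)/K-\Delta$. The right-hand side is positively homogeneous in $\y$, and $\rho=0$ only for $\y={\bf 0}$. Thus, we may assume $\rho=1$. Then $|y_j|\le1$ for $j\in\{0,\dots,J,*\}$, and it suffices to prove that
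\begin{equation}\label{eq:goal}
y_J+|\eta|\le K\Delta .
\end{equation}
This is clear if $\Delta\geq1$, so let $\Delta<1$.

We first bound the residuals of the steps. From $\|\bM\y\|/\sqrt N\geq1-\Delta$ we get $N-\|\bM\y\|^2\le2N\Delta$. Hence, the squared norm of each block lies in $[1-2N\Delta,1]$, and \eqref{eq:blocks} gives
\[
|\bar\alpha_j\bar\beta_j-y_0y_j|\le113N\Delta .
\]
Since $0\le1-y_0\le\Delta$, replacing $y_0$ with $1$ changes $\bar\alpha_j\bar\beta_j$ by at most $98\Delta$ and $y_0y_j$ by at most $\Delta$. Therefore, for each step $j$,
\begin{equation}\label{eq:residual}
|y_j-\alpha_j(y_1,\dots,y_{j-1})\,\beta_j(y_1,\dots,y_{j-1})|\le R\Delta .
\end{equation}

Next, we compare $y_1,\dots,y_S$ with the exact values $\zeta_1,\dots,\zeta_S$ for the inputs $\x_1,\dots,\x_{k-1},\y^{(k)}$. For $j<k$ we have
\[
\|\y^{(j)}-\x_j\|^2\le2-2\x_j^\top\y^{(j)}\le2\Delta .
\]
Thus, both the errors in the inputs and the residuals \eqref{eq:residual} are at most $R\sqrt\Delta$. Each product $\alpha_j\beta_j$ is $98$-Lipschitz on the cube with respect to the maximum norm. By induction, the error in a value of depth $d$ is at most $99^dR\sqrt\Delta$. With $a=-\psi(\x)\in[0,1]$ and $\theta=\Lambda\sqrt\Delta$, it follows that
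\[
y_S\le-a+\theta .
\]
If $\theta\le a/2$, then $y_S^3+a^3/8\le0$. Otherwise $a^3/8\le\theta^2$ and $y_S^3\le\max\{y_S,0\}^2\le\theta^2$. In both cases $y_S^3+|\eta|\le2\theta^2$. Finally, \eqref{eq:residual} for the last two steps gives $y_J\le y_S^3+2R\Delta$. Hence, $y_J+|\eta|\le(2\Lambda^2+2R)\Delta$, which is \eqref{eq:goal}.
\end{proof}

The second result says that a correct evaluation is profitable, provided that it is played at a small scale.

\begin{proposition}\label{prop:complete}
Assume that $\|\x_j\|=1$ for all $j<k$ with $j\notin\mathcal{M}$. Let $\tilde\x=(\tilde\x_1,\dots,\tilde\x_{k-1})$ consist of unit vectors such that $\x_j=\|\x_j\|\tilde\x_j$, and assume that $\psi(\tilde\x)\geq0$. Then, for each $\eta\in[-1,1]$,
\[
\omega(\x,\eta)\geq\frac{\big(\psi(\tilde\x)^3+|\eta|\big)^2}{C}.
\]
\end{proposition}
\begin{proof}
By ($\ast$), there is a unit vector $\tilde\x_k$ with $F(\tilde\x_1,\dots,\tilde\x_k)=\psi(\tilde\x)$. We define $\hat\y$ as follows. We set $\hat y_0=1$, let $\hat y_1,\dots,\hat y_J$ be the exact values of the program for these inputs, and take $\hat y_*=\pm1$ with $\eta\hat y_*=|\eta|$. We choose the slack coordinates so that every block of $\bM\hat\y$ has norm one. This is possible because the two vectors in \eqref{eq:blocks} have equal norms and $14^2+2^2<15^2$. Note that $\|\bM\hat\y\|=\sqrt N$ and $\|\hat\y\|^2\le225N$.

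Let $\gamma=\psi(\tilde\x)^3+|\eta|\in[0,2]$, and set
\[
\varepsilon=\frac{\gamma}{2KC_0},\qquad \y=\varepsilon\hat\y,\qquad \z=(1-\|\y\|^2)\frac{\bM\hat\y}{\sqrt N}.
\]
Since $\varepsilon\le1/C_0$, we have $(k+1)\varepsilon\le1$ and $\|\y\|\le1$, and hence $\|\y\|^2+\|\z\|^2\le1$. Moreover,
\[
y_0=\varepsilon,\qquad \x_j^\top\y^{(j)}=\varepsilon\|\x_j\|,\qquad \frac{\z^\top\bM\y}{\sqrt N}=\varepsilon(1-\|\y\|^2),\qquad y_J+\eta y_*=\varepsilon\gamma .
\]
By \eqref{eq:taulow},
\[
\Phi\geq\sum_{j\in\mathcal{M}}\Big[1-\|\x_j\|^2-\varepsilon(1-\|\x_j\|)\Big]+\frac{\varepsilon\gamma}K-225N\varepsilon^3-36(k+1)^2N^3\varepsilon^2 .
\]
Each bracket is nonnegative, since $\varepsilon\le1$. Therefore, $\Phi\geq\varepsilon\gamma/K-C_0\varepsilon^2=\gamma^2/C$.
\end{proof}

\section{Lower bounds for any fixed number of rounds}\label{sec:lower}
We can now simulate a game with $k$ rounds over cubes,
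\begin{equation}\label{eq:cube}
V=\max_{\bxi_1\in[-1,1]^\nu}\ \min_{\bxi_2\in[-1,1]^\nu}\cdots\ P(\bxi_1,\dots,\bxi_k).
\end{equation}

\begin{proposition}\label{prop:simulate}
Fix $k\geq1$, and let $P$ be given by a bounded program. In polynomial time we can build a $(k+2,1)$-game whose value $v$ satisfies
\begin{equation}\label{eq:sim}
V\le0\ \Rightarrow\ v\le0,\qquad\qquad V>0\ \Rightarrow\ v\geq V^6 .
\end{equation}
The same holds with a $(k+1,2)$-game in which $X_1,\dots,X_k$ are unit balls and $X_{k+1}$ is the feasible region of \eqref{eq:tau1}. If the program has constant depth, and its coefficients have polynomially bounded numerators and denominators, then so do the data of both games.
\end{proposition}
\begin{proof}
In rounds $1,\dots,k-1$ the players choose $\x_1,\dots,\x_{k-1}$, and in round $k$ the pair $(\y,\z)$ is chosen in a unit ball. These rounds are followed by the two rounds of \eqref{eq:tau2} or by the single round of \eqref{eq:tau1}. In \eqref{eq:payoff} we replace $\tau$ with the objective function of that problem, for $\bb=(k+1)\bM\y$. The resulting payoff is a rational quadratic function of all the moves and of $\eta$. We distinguish two cases.

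\emph{Case 1: $k$ is odd.} Round $k$ belongs to the maximizer, as in Section \ref{sec:encode}. We take $\eta=0$. If $V\le0$, the minimizer reads each move $\x_j$ of the opponent as $\varphi(\x_j)$, finds an optimal reply in \eqref{eq:cube}, and plays a unit vector that is mapped to this reply, as allowed by ($\ast$). After $k-1$ rounds we have $\psi(\x)\le V\le0$, and the value is nonpositive by Proposition \ref{prop:sound}. If $V>0$, the maximizer proceeds in the same way, but reads the move $\x_j$ as $\varphi(\tilde\x_j)$. Here $\tilde\x_j=\x_j/\|\x_j\|$, or any unit vector if $\x_j={\bf 0}$. Then $\psi(\tilde\x)\geq V$, and the value is at least $V^6/C$ by Proposition \ref{prop:complete}.

\emph{Case 2: $k$ is even.} We exchange the roles of the players and apply Section \ref{sec:encode} to $-P$. The game over cubes now starts with the minimizer, ends with the maximizer, and has value $-V$. We let $\eta$ be the last coordinate of $\x_{k-1}$, which is a move of the minimizer, and we subtract $\eta^2/C$ from the payoff. Let $v'$ be the value of the resulting game.

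If $-V\geq0$, the maximizer's strategy of Case 1 ensures $\psi(\tilde\x)\geq0$. By Proposition \ref{prop:complete}, $\omega(\x,\eta)\geq\eta^2/C$ whatever $\eta$ is, so that $v'\geq0$. If $-V<0$, the minimizer's strategy of Case 1 ensures $\psi(\x)\le-V$. By ($\ast$), this strategy can be played with $\eta=V^3/8$. Proposition \ref{prop:sound} then gives $v'\le-V^6/(64C)$. Changing the sign of the payoff restores the original roles and gives a game with value $-v'$.

In both cases, multiplying the payoff by $64C$ gives \eqref{eq:sim}. The numbers $N$ and $D$ are polynomially bounded, so that all constants have polynomial bit size. If $P$ has constant depth, then $D=O(1+\log\nu)$, and $\Lambda$, $K$, $C$ are polynomially bounded integers. The last claim follows.
\end{proof}

The remaining ingredient is the following result (see \cite[Tables 1 and 2]{SS24}, and also problem (L17) in \cite{SCM24}).

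\begin{theorem}[Schaefer and \v{S}tefankovi\v{c}]\label{thm:ss}
For each fixed $k\geq1$, it is $\Sigma_k\R$-complete to decide, for a given integer polynomial $P$, the sentence with $k$ alternating blocks
\[
(\exists\bxi_1\in[-1,1]^\nu)(\forall\bxi_2\in[-1,1]^\nu)\cdots\quad P(\bxi_1,\dots,\bxi_k)>0 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In view of Proposition \ref{prop:upper}, only hardness remains to be proved. By compactness, the sentence in Theorem \ref{thm:ss} states that $V>0$. Thus, part ii) follows from Lemma \ref{lem:program} and Proposition \ref{prop:simulate}.

For part iii), we start from a quantified Boolean formula with $k$ alternating blocks of $\nu$ variables, the first one existential. Deciding its truth is $\Sigma_k^p$-complete when the matrix is a 3-CNF for odd $k$ and a 3-DNF for even $k$ \cite{Stockmeyer76,Wrathall76}. Let $T$ be the number of clauses or terms, and represent the truth values by $\pm1$. The indicator of a violated clause, or of a satisfied term, is a product of three factors $(1\pm\xi)/2$. Let $P_0$ be $1/2$ minus the sum of the indicators in the first case, and their sum minus $1/2$ in the second one. At a vertex of the cube, $P_0\geq1/2$ if the matrix is true, and $P_0\le-1/2$ otherwise. Set
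\[
P_1=P_0+2T\sum_{j=1}^k(-1)^j\sum_{i=1}^\nu(1-\xi_{j,i}^2).
\]
Rounding one coordinate $\xi$ to a nearest point of $\{-1,1\}$ changes $P_0$ by at most $2T(1-|\xi|)\le2T(1-\xi^2)$. Let the winner of the Boolean game play vertices, answering the rounded moves of the opponent. This ensures $P_1\geq1/2$ if the formula is true, and $P_1\le-1/2$ if it is false.

Let $W$ be a polynomially bounded integer not smaller than the sum of the absolute values of the coefficients of $P_1$. Since $P_1$ has degree at most three, $P=P_1/W$ has a bounded program of depth at most three. We have $V\geq1/(2W)$ for true formulas and $V\le0$ for false ones. It remains to apply Proposition \ref{prop:simulate} and to multiply the payoff by $(2W)^6$.
\end{proof}

\section{Sentences and projections with few quadratic polynomials}\label{sec:proj}
By Theorem \ref{thm:gp}, one block of quantifiers over a fixed number of quadratic polynomials can be decided in polynomial time. The next result shows that, for longer prefixes, the restriction to few quadratic polynomials saves exactly one block.

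\begin{corollary}
Fix $r\geq2$ and $\ell\geq r+2$. Consider sentences over the reals with $r$ alternating blocks of quantifiers, the first one existential, whose matrix is a Boolean combination of sign conditions on at most $\ell$ rational polynomials of degree at most two. Deciding these sentences is $\Sigma_{r-1}\R$-complete.
\end{corollary}
\begin{proof}
The last block is decided by applying Theorem \ref{thm:gp} to each of the $3^\ell$ sign patterns. Membership then follows as in Proposition \ref{prop:upper}. For the $(r,2)$-games of Proposition \ref{prop:simulate}, the statement $v>0$ is a sentence of the required form. It involves only the $r$ ball constraints, the function $h$ and the payoff.
\end{proof}

Let a compact subset of $\R^n$ be defined by $\ell$ quadratic inequalities. It is proved in \cite[Theorem 1.2]{BZ08} that the rational Betti numbers of its projection onto a coordinate subspace satisfy $b_0+\dots+b_j\le n^{O(j\ell)}$. We show that the exponent must grow with $j$, already for $\ell=3$. No complexity assumption is involved.

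\begin{theorem}\label{thm:betti}
For $1\le j\le n-2$, there is a compact set $Z\subset\R^{n+1}\times\R^n$, defined by three quadratic inequalities, whose projection $\Pi$ onto $\R^n$ satisfies
\[
b_j(\Pi)\geq\binom{n-1}{j+1}.
\]
In particular, the Betti numbers of such projections can be exponential in the dimension.
\end{theorem}
\begin{proof}
We use \eqref{eq:gadget} with $N=n$ blocks of dimension one. Let
\[
\delta=\frac1{1153n^4},\qquad \beta=\frac{\delta^2}{j+1},\qquad c(\y)=\frac{\|\y\|^2+\beta}{2\delta},
\]
and
\[
Z=\{(\x,\y)\ :\ g(\x)\le0,\ h(\x)\le0,\ \pi(\x)-\y^\top\w+c(\y)\le0\}.
\]
Then $\Pi=\{\y:\tau_1(\y)+c(\y)\le0\}$. On $Z$ we have $\pi\geq0$ and $\|\w\|\le2$. Hence, $\|\y\|\le4\delta$, and $Z$ is compact. By \eqref{eq:taulow}, each $\y\in\Pi$ satisfies
\begin{equation}\label{eq:outer}
\|\y\|^2+\beta-2\delta\|\y\|_\infty\le1152n^2\delta^3<\frac{\delta^2}{n^2}.
\end{equation}

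Let $\Gamma$ be the set of vectors with at most $j+1$ nonzero coordinates and with $\|\y\|_\infty=\delta/(j+1)$. On $\Gamma$ we have $c(\y)\le\|\y\|_\infty$, so that $\Gamma\subset\Pi$ by \eqref{eq:tauup}. We show that $\Gamma$ is a retract of $\Pi$.

Let $\vartheta(\y)$ be the $(j+2)$-th largest of $|y_1|,\dots,|y_n|$. If $\vartheta(\y)=\|\y\|_\infty=t$, then the left-hand side of \eqref{eq:outer} is at least
\[
(j+2)t^2-2\delta t+\beta\geq\frac{\delta^2}{j+1}-\frac{\delta^2}{j+2}\geq\frac{\delta^2}{n^2}.
\]
Therefore, $\vartheta(\y)<\|\y\|_\infty$ on $\Pi$. The vector with coordinates ${\rm sign}(y_i)\max\{|y_i|-\vartheta(\y),0\}$ depends continuously on $\y$, is nonzero on $\Pi$, and has at most $j+1$ nonzero coordinates. Rescaling it to maximum norm $\delta/(j+1)$ gives a continuous map $\Pi\to\Gamma$ which is the identity on $\Gamma$. Hence, $b_j(\Pi)\geq b_j(\Gamma)$.

By radial projection, $\Gamma$ is homeomorphic to the $j$-skeleton of the cross-polytope in $\R^n$. This complex has dimension $j$, so that $b_j(\Gamma)$ is the dimension of its space of $j$-cycles. It contains the $j$-skeleton of a simplex with $n$ vertices, whose space of $j$-cycles has dimension $\binom{n-1}{j+1}$.
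\end{proof}

\section{Conclusions}
We have classified quadratic games with a fixed number of rounds and a fixed number of quadratic constraints per round, one of which is the unit ball. Over balls the last two rounds can be eliminated efficiently, and with a second ellipsoid the last round can. The remaining rounds have the full power of real quantifiers when we ask whether the value is positive, and that of Boolean quantifiers when we only approximate it. In both cases hardness comes from a final problem with many spheres of optimal solutions, each of which checks one condition on the earlier moves.

Two questions remain. Our first-level reduction gives games whose value is zero or positive, so it does not settle whether the test $v\geq0$ for three rounds over balls is also $\exists\R$-hard. Moreover, we have not determined the complexity of placing the cuts of \cite{CL21} optimally when their number is part of the input.

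\end{document}
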